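\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Claim}[Theorem]{Claim}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}{^{\mathrm{alg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp FPL Bounds for Label Efficient Adaptive Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the label efficient bandit problem, the master has to pay the maximal cost for
each observation. Poland (2005) showed that ``Follow the Perturbed Leader'' (FPL)
has regret at most $4(T^2n^2\log n)^{1/3}$ relative to any fixed one of $n$
experts. We determine the optimal regret relative to the best expert in hindsight,
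against an adaptive adversary. For large $n$ and $T$ it is
$(1+o(1))(2T^2n\log n)^{1/3}$, and FPL attains it. More generally, let an
observation reveal the costs of a set of experts chosen from an arbitrary family
$\cS$. Then the optimal regret is $(\Gamma T^2)^{1/3}$ up to universal constants,
where $\Gamma=\max_\nu H(\nu)/\max_{S\in\cS}\nu(S)$ and $H$ is the entropy of a
distribution $\nu$ on the experts. For many experts, the leading constant always
lies between $2^{1/3}$ and $2$. The first value is exact for bandits, the second
for label efficient prediction with full information.
\end{abstract}

\section{Introduction}

In an online decision problem, a \emph{master} repeatedly chooses among $n$
\emph{experts} and tries to keep its total cost close to that of the best one.
When feedback is expensive, it is natural to set aside a few rounds for
exploration and to ignore all other rounds. Poland \cite{Pol} combined this
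strategy with \emph{Follow the Perturbed Leader} (FPL) \cite{Han,KV}. His main
theorem bounds the regret after $T$ rounds against an adaptive bandit by
$4(Tn\sqrt{\log n})^{2/3}$. As he notes, the bound holds in the \emph{label
efficient} game, where each exploration round has maximal cost, and there the
exponent of $T$ is optimal. The comparison is with an expert fixed before the
game, which today is called \emph{pseudo-regret}. Against an adaptive adversary
the best expert in hindsight is random, and competing with it is harder.

The dependence on $n$ has since been reduced. The bounds of Audibert and Bubeck
\cite{AB} for a given observation budget yield pseudo-regret of the optimal order
$(nT^2)^{1/3}$, and regret $O((T^2n\log n)^{1/3})$ relative to the best expert in
hindsight. See \cite{SBCA} for a related model. If an observation reveals all
costs, the optimal order is $(T^2\log n)^{1/3}$, by the methods of Cesa-Bianchi,
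Lugosi and Stoltz \cite{CLS}.

Between these two cases lie the games where an observation reveals one set of
experts from a given family. They are bipartite instances of the weakly observable
feedback graphs of Alon et al.\ \cite{ACDK}, who determined the regret up to
logarithmic factors. Chen et al.\ \cite{CHLZ} improved the upper bound on the
pseudo-regret to $O((\tau T^2\log N)^{1/3})$, where $\tau$ is the fractional
covering number of the family and $N$ is the number of vertices. Finer bounds on
the pseudo-regret exist for graphs with a block structure \cite{HZ}. Luo et al.\
\cite{LTZZ} gave high probability bounds against adaptive adversaries, again up to
logarithmic factors.

Here we close the logarithmic gaps for the regret relative to the best expert in
hindsight, for \emph{every} family (Section~\ref{secGame}). The right parameter is
an entropy $\Gamma$, which can be much larger than $\tau$ and much smaller than
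$\tau\log n$. An FPL variant with one learning rate per expert has regret
$(2+o(1))(\Gamma T^2)^{1/3}$ (Section~\ref{secGeneral}). For small sets, and in
particular in Poland's game, a second variant reduces the constant to $2^{1/3}$
(Section~\ref{secRanks}). Neither needs to compute or approximate FPL's sampling
probabilities. No master can beat the constant $2^{1/3}$ for any family, or the
constant $2$ with full information (Section~\ref{secLower}). To our knowledge, the
characterization by $\Gamma$ and both exact constants are new.

The closest earlier lower bound is due to Bacchiocchi, Cesari and Colomboni
\cite{BCC}. They show that an adaptive adversary forces regret of order
$\sqrt{Tn\log n}$ in the ordinary bandit game. We share their idea of giving an
advantage to many experts and withdrawing it in response to observations. They
withdraw it after a fixed number of plays. We withdraw it at random, in such a way
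that the master's observations are exactly independent coin flips. This is what
allows arbitrary overlapping sets and exact constants.

\section{Label efficient games: covering and entropy}\label{secGame}

There are $n\geq2$ experts and a family $\cS$ of subsets of $\{1\ldots n\}$,
called \emph{queries}. Each expert belongs to at least one query. In round
$t=1,\ldots,T$, the adversary chooses $c_t\in[0,1]^n$, knowing the master's past
actions but not the current one. The master takes one of two kinds of action.
\begin{itemize}
\item It \emph{plays} an expert $I_t$, pays $c_t\alg=c_t^{I_t}$, and observes
nothing.
\item It \emph{queries} a set $S\in\cS$, pays $c_t\alg=1$, and observes $c_t^j$
for all $j\in S$.
\end{itemize}
The family of all singletons gives the \emph{bandit} game of \cite{Pol}, and
$\cS=\{\{1\ldots n\}\}$ gives the \emph{full information} game. Both players may
randomize, and $T$ is known. (For a given master, a randomized adversary can be
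replaced by a deterministic one by fixing its random bits.)

Subscripts $1{:}T$ and ${<}t$ denote sums over time, and logarithms are natural.
The regret is
\[
R_T=c_{1:T}\alg-\min_i c_{1:T}^i.
\]
Let $V_T$ be the minimax value of $\E R_T$. Let $V_T(\delta)$ be the infimum of
all $r$ such that some master guarantees $\P(R_T>r)\leq\delta$ against every
adversary.

With $\nu$ ranging over the distributions on the experts and
$H(\nu)=-\sum_j\nu^j\log\nu^j$, define
\[
\tau=\max_\nu\frac{1}{\max_{S\in\cS}\nu(S)},\qquad
\Gamma=\max_\nu\frac{H(\nu)}{\max_{S\in\cS}\nu(S)},\qquad
B=(\Gamma T^2)^{1/3}.
\]
For example, let $\cS$ be a partition into blocks $S_1,\ldots,S_k$. Gibbs'
inequality gives $H(\nu)\leq\sum_b\nu(S_b)\log(k|S_b|)$, with equality if each
block carries mass $1/k$, spread uniformly. Hence $\tau=k$ and
$\Gamma=\sum_b\log(k|S_b|)$. So $\Gamma=n\log n$ for the bandit and
$\Gamma=\log n$ for full information. With $\lceil\log n\rceil$ singletons and one
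large block, $\Gamma$ has order $\log n\log\log n$, while $\tau\log n$ has order
$\log^2n$.

\begin{Theorem}\label{thMain}
\emph{(a)} There are universal constants $c,C>0$ such that for every family $\cS$
and every $\delta\in(0,\frac14]$,
\begin{align*}
c\leq \frac{V_T}{(\Gamma T^2)^{1/3}}&\leq C &&\text{if } T\geq C\Gamma,\\
c\leq \frac{V_T(\delta)}{\big((\Gamma+\tau\log\frac1\delta)T^2\big)^{1/3}}&\leq C
&&\text{if } T\geq C\big(\Gamma+\tau\log\tfrac1\delta\big).
\end{align*}
Now consider any sequence of games with $n\to\infty$ and $T/\Gamma\to\infty$.

\emph{(b)} We have $2^{1/3}-o(1)\leq V_T/B\leq2+o(1)$.

\emph{(c)} If $\tau=n^{1-o(1)}$ and $T\geq n^3$, then $V_T/B\to2^{1/3}$. In
particular, for the bandit game,
\[
V_T=(1+o(1))\,\big(2T^2n\log n\big)^{1/3}.
\]

\emph{(d)} For the full information game, $V_T=(2+o(1))(T^2\log n)^{1/3}$.

\noindent
Statements \emph{(b)--(d)} also hold for $V_T(\delta)$, for each fixed
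$\delta\in(0,1)$.
\end{Theorem}

The condition on $\tau$ in (c) holds whenever all queries have $n^{o(1)}$
elements, as the uniform $\nu$ shows. The proof of the theorem is completed at the
end of Section~\ref{secLower}. Throughout, $o(1)$ refers to a sequence of games as
in the theorem, and is uniform over masters and adversaries.

We begin by turning $\Gamma$ into an exploration rule. For a distribution $\xi$ on
$\cS$, let $\xi(j)$ be the probability that a query drawn from $\xi$ contains $j$.

\begin{Prop}\label{propDesign}
There are distributions $\xi_1,\xi_2$ on $\cS$ with
$\sum_je^{-\Gamma\xi_1(j)}\leq1$ and $\xi_2(j)\geq1/\tau$ for all $j$. Moreover,
$1\leq\tau\leq n$ and
\[
\max\{\log n,\ \tau\log\tau\}\leq\Gamma\leq\tau\log n.
\]
Consequently $\tau\leq3\Gamma$, and $\Gamma/\tau\to\infty$ as $n\to\infty$,
uniformly in $\cS$.
\end{Prop}

\begin{proof}
The function $H(\nu)-\Gamma\sum_j\nu^j\xi(j)$ is concave in $\nu$ and linear in
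$\xi$. Its minimum over $\xi$ is $H(\nu)-\Gamma\max_S\nu(S)\leq0$, and its maximum
over $\nu$ is $\log\sum_je^{-\Gamma\xi(j)}$. The minimax theorem gives $\xi_1$.
Applied to $\sum_j\nu^j\xi(j)$, it gives $\xi_2$.

Since $\cS$ covers the experts, $\frac1n\leq\max_j\nu^j\leq\max_S\nu(S)\leq1$.
This shows $1\leq\tau\leq n$, and the uniform $\nu$ shows $\Gamma\geq\log n$. A
distribution attaining $\tau$ has all $\nu^j\leq1/\tau$, so its entropy is at
least $\log\tau$. The upper bound follows from $H(\nu)\leq\log n$. Finally,
$\Gamma/\tau\geq\max\{\log\tau,(\log n)/\tau\}$ implies the last two assertions.
\end{proof}

Given a parameter $\ell\geq1$, put
\begin{equation}\label{eqDesign}
\Gamma_\ell=\Gamma+\ell\tau,\qquad
\xi=\frac{\Gamma\xi_1+\ell\tau\xi_2}{\Gamma_\ell},\qquad
\lambda^j=\Gamma_\ell\,\xi(j).
\end{equation}
Then $\lambda^j\geq\ell$ and $\sum_je^{-\lambda^j}\leq e^{-\ell}$. We use this as
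follows. Let $A>0$, and let $U^1,\ldots,U^n$ be random variables with
$\P(U^j>z)\leq e^{-\lambda^jz/A}$ for all $z>0$. A union bound and integration
show that
\begin{equation}\label{eqUnion}
X=\big(\max_jU^j-A\big)^+\quad\text{satisfies}\quad
\P(X>0)\leq e^{-\ell}\quad\text{and}\quad\E X\leq Ae^{-\ell}.
\end{equation}

\section{A strategy for arbitrary queries}\label{secGeneral}

Both of our algorithms query with a fixed probability $\gamma\leq\frac14$, and
otherwise play a perturbed leader. Let $p_t$ be the distribution of this leader,
and let $o_t^j$ be the probability that expert $j$ is observed in round $t$, given
the past. We center the costs at $\frac13$:
\[
d_t^j=c_t^j-\tfrac13\in\big[-\tfrac13,\tfrac23\big],\qquad
Y_t^j=\frac{d_t^j}{o_t^j}\,\mathbf 1\{j\text{ is observed in round }t\}.
\]
Write $\E_t$ for the expectation given the past and $c_t$. Then $\E_tY_t=d_t$ and
$\E_tc_t\alg-\frac13=\frac23\gamma+(1-\gamma)\ip{p_t}{d_t}$. Therefore
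\begin{equation}\label{eqCost}
c_{1:T}\alg-\tfrac T3=M+\tfrac23\gamma T+(1-\gamma)\sum_{t=1}^T\ip{p_t}{Y_t},
\end{equation}
where $M$ is the sum of the martingale differences
$(c_t\alg-\frac13-\frac23\gamma)-(1-\gamma)\ip{p_t}{Y_t}$. Suppose that
$1/o_t^j\leq b$ always holds, so that $b\geq1/\gamma\geq4$. The first bracket is
at most $\frac23$ in absolute value. Also $|\ip{p_t}{Y_t}|\leq\frac23b$, and
$\E_t\ip{p_t}{Y_t}^2\leq\sum_jp_t^j\E_t(Y_t^j)^2\leq\frac49b$. Hence
\begin{equation}\label{eqMart}
\text{each difference has absolute value}\leq b
\text{ and conditional variance}\leq2b.
\end{equation}

We analyze FPL through its potential, as in \cite{ALT}. For independent integrable
perturbations $Q^j$ with smooth distribution functions $F_j$, let
\[
\Phi(x)=\E\min_j\{x^j-Q^j\},\qquad G_x(z)=\prod_jF_j(z+x^j).
\]
Then $G_x$ is the distribution function of $\max_j\{Q^j-x^j\}$. If $p^j(x)$ is the
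probability that $j$ attains the minimum, we thus have
\begin{equation}\label{eqPot}
\Phi(x+u)-\Phi(x)=\int(G_{x+u}-G_x)\,dz,\qquad
p^j(x)=\int_{G_x>0}\frac{F_j'(z+x^j)}{F_j(z+x^j)}\,G_x(z)\,dz.
\end{equation}

The first algorithm, gFPL, is shown in Figure~\ref{figG}. It follows the scheme of
\cite{Pol}, with Gumbel perturbations and nonuniform exploration. Learning rates
that depend on the expert are familiar from multi-scale learning \cite{BDHN}, and
the logarithmic update is that of the Prod algorithm \cite{CMS}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
Let $o^j=\gamma\xi(j)$ and $\eta^j=3\gamma o^j$, with $\xi$ from
(\ref{eqDesign})\\
For $t=1,\ldots,T$\\
\hspace*{1.5em}initialize $\hat c_t=0$\\
\hspace*{1.5em}With probability $\gamma$:\\
\hspace*{3em}query $S\sim\xi$ and put
$\hat c_t^j=-\frac1{\eta^j}\log(1-3\gamma d_t^j)$ for $j\in S$\\
\hspace*{1.5em}Otherwise:\\
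\hspace*{3em}draw independent $q_t^j$ with $\P(q_t^j\leq z)=\exp(-e^{-z})$\\
\hspace*{3em}play $I_t=\arg\min_j\{\hat c_{<t}^j-q_t^j/\eta^j\}$
\end{minipage}}
\caption{The algorithm gFPL. Theorem~\ref{thG} gives the value of $\gamma$.}
\label{figG}
\end{figure}

\begin{Theorem}\label{thG}
Let $\ell\geq1$, $T\geq64\Gamma_\ell$, $\gamma=(\Gamma_\ell/T)^{1/3}$, and
$B_\ell=\gamma T=(\Gamma_\ell T^2)^{1/3}$. Against any adaptive adversary, gFPL
satisfies
\[
\E R_T\leq(2+3\gamma+e^{-\ell})\,B_\ell.
\]
If $n\to\infty$, $T/\Gamma\to\infty$ and $\ell=\sqrt{\Gamma/\tau}$, then
$\E(R_T/B-2)^+=o(1)$.
\end{Theorem}

\begin{proof}
Put $A=B_\ell/3$. Since $\Gamma_\ell=\gamma^2B_\ell$, we have
$o^j=\lambda^j/(\gamma B_\ell)$ and $\eta^j=\lambda^j/A$.

Take $Q^j=q^j/\eta^j$, and write $w^j=e^{-\eta^j(z+x^j)}$. Then
$p^j(x)=\int\eta^jw^jG_x\,dz$ and
$G_{x+u}=G_x\exp\big(\sum_jw^j(1-e^{-\eta^ju^j})\big)$. By $e^y\geq1+y$ and
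(\ref{eqPot}),
\[
\Phi(x+u)-\Phi(x)\geq\sum_jp^j(x)\,\frac{1-e^{-\eta^ju^j}}{\eta^j}.
\]
For $x=\hat c_{<t}$ and $u=\hat c_t$, the right side equals $\ip{p_t}{Y_t}$. We
have $\Phi(x)\leq x^i$ because $\E q^i>0$. Since $\P(q^j>z)\leq e^{-z}$,
(\ref{eqUnion}) gives $-\Phi(0)\leq A(1+e^{-\ell})$. Summing over $t$, we obtain
for all $i$
\begin{equation}\label{eqLeader}
\sum_{t=1}^T\ip{p_t}{Y_t}\leq\hat c_{1:T}^i+A(1+e^{-\ell}).
\end{equation}

Next we pass from scores to true costs, for all experts at once. Let
$f(d)=d/(1-3\gamma d)$. Then
\[
\E_te^{\eta^j\hat c_t^j}=1+o^j\Big(\frac1{1-3\gamma d_t^j}-1\Big)
=1+\eta^jf(d_t^j)\leq e^{\eta^jf(d_t^j)}.
\]
So $U^j=\hat c_{1:T}^j-\sum_tf(d_t^j)$ satisfies $\E e^{\eta^jU^j}\leq1$, and
Markov's inequality shows that (\ref{eqUnion}) applies. With the resulting $X$,
\begin{equation}\label{eqComp}
\hat c_{1:T}^i\leq\sum_{t=1}^Tf(d_t^i)+A+X\quad\text{for all }i.
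\end{equation}
The function $(1-\gamma)f(d)-d$ is convex on $[-\frac13,\frac23]$. Its values at
the endpoints are $\frac{2\gamma}{3(1+\gamma)}$ and
$\frac{2\gamma}{3(1-2\gamma)}$, so it is at most $\frac23\gamma+3\gamma^2$. Insert
(\ref{eqLeader}) and (\ref{eqComp}) into (\ref{eqCost}), and subtract $d_{1:T}^i$
for the best expert $i$. This gives
\begin{equation}\label{eqPath}
R_T\leq\big(2+3\gamma+\tfrac13e^{-\ell}\big)B_\ell+X+M.
\end{equation}
The first assertion follows from $\E M=0$ and $\E X\leq Ae^{-\ell}$.

We may use $b=\gamma B_\ell/\ell$ in (\ref{eqMart}), so
$\E M^2\leq2B_\ell^2/\ell$. For $\ell=\sqrt{\Gamma/\tau}$,
Proposition~\ref{propDesign} gives $\ell\to\infty$ and $B_\ell/B\to1$. Also
$\gamma\to0$. So (\ref{eqPath}) implies the second assertion.
\end{proof}

\begin{Prop}\label{propHP} (High probability bound)
Let $\delta\leq\frac14$, and take $\ell=\log\frac2\delta$ in Theorem~\ref{thG}.
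Then $R_T\leq6B_\ell$ with probability at least $1-\delta$.
\end{Prop}

\begin{proof}
By Freedman's inequality \cite{Fre}, a martingale with differences at most $b$ and
total conditional variance at most $v$ exceeds $\sqrt{2v\ell}+b\ell$ with
probability at most $e^{-\ell}$. For $b=\gamma B_\ell/\ell$ and
$v=2B_\ell^2/\ell$, this threshold is $(2+\gamma)B_\ell$. Also
$\P(X>0)\leq e^{-\ell}=\delta/2$. Now apply (\ref{eqPath}).
\end{proof}

\section{Using the ranks}\label{secRanks}

The algorithm gFPL pays the amount $A$ twice. It pays in (\ref{eqLeader}) for
following the scores, and in (\ref{eqComp}) for their errors. When the queries are
small, the first payment can be made negligible. We use Fr\'echet perturbations,
and spend a small part of the exploration on the experts with the best scores.

Sort the experts by increasing score $x^j$, breaking ties arbitrarily, and let
$r^j$ be the rank of $j$. Stability bounds for Fr\'echet perturbations in terms of
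ranks are due to Honda et al.\ \cite{HIT} and Lee et al.\ \cite{LHIO}. We need a
version in which several scores move, in either direction.

\begin{Prop}\label{propFrechet}
Let $a\geq2$, $s>0$, and $F_j(z)=\exp(-(z/s)^{-a})$ for $z>0$. If
$|u^j|\leq s/(8a)$ for all $j$, then
\[
\Phi(x+u)-\Phi(x)\geq\sum_jp^j(x)\Big(u^j-\frac{6a\,(u^j)^2}{s\,(r^j)^{1/a}}\Big).
\]
\end{Prop}

\begin{proof}
By scaling, assume $s=1$. Fix $j$, write $v=z+x^j$, and let
$J_k=\int_{G_x>0}v^{-k}G_x\,dz$. Then $p^j(x)=aJ_{a+1}$. At least $r^j$ experts
have score at most $x^j$, so $G_x'\geq r^jav^{-a-1}G_x$. Integration by parts
gives
\[
aJ_{a+1}=\int v^{-a}G_x'\,dz\geq ar^jJ_{2a+1}.
\]
By Jensen's inequality,
$J_{a+2}/J_{a+1}\leq(J_{2a+1}/J_{a+1})^{1/a}\leq(r^j)^{-1/a}$.

First move only the score of $j$, by an amount $h$ with $|h|\leq1/(4a)$. Let $e_j$
be the $j$th unit vector. Wherever $G_x>0$, we claim that
\begin{equation}\label{eqPoint}
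G_{x+he_j}/G_x-1\geq ahv^{-a-1}-3a^2h^2v^{-a-2}.
\end{equation}
If $h\geq-v/(2a)$, the left side is at least $v^{-a}-(v+h)^{-a}$. Then
(\ref{eqPoint}) follows from Taylor's formula, since
$(1-\frac1{2a})^{-a-2}\leq4$ and $2a(a+1)\leq3a^2$. Otherwise $h<0$ and
$v<2a|h|\leq\frac12$. Then the right side is at most $-\frac34v^{-a}\leq-1$, and
the left side is at least $-1$. Integrating (\ref{eqPoint}) against $G_x$ yields
\begin{equation}\label{eqOne}
\Phi(x+he_j)-\Phi(x)\geq p^j(x)\big(h-3ah^2(r^j)^{-1/a}\big).
\end{equation}

If all coordinates of a vector $w$ have the same sign, then
\[
\Phi(x+w)-\Phi(x)\geq\sum_j\big(\Phi(x+w^je_j)-\Phi(x)\big).
\]
This holds for each fixed perturbation. For $w\geq0$, only the current minimizer
contributes to the sum. For $w\leq0$, the minimum drops by the largest of the
individual drops. Now split $u=u_+-u_-$ into its positive and negative parts. By
concavity, $\Phi(x+u)\geq\frac12\Phi(x+2u_+)+\frac12\Phi(x-2u_-)$. It remains to
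apply (\ref{eqOne}) with $h=2u^j$.
\end{proof}

We choose $a=2+\log(n/\tau)$, in analogy with the tuning of the Tsallis entropy in
\cite{EECC}. Put $D=a\tau$, so that $2\tau\leq D\leq2n$. For any ranking there is
a distribution $\zeta$ on $\cS$ with
\begin{equation}\label{eqZeta}
\zeta(j)\geq\frac{(n/r^j)^{1/a}}{4\tau}\quad\text{for all }j.
\end{equation}
To construct it, start from the measure $e\tau\xi_2$. This gives coverage at least
$e\geq(n/r^j)^{1/a}$ to all experts with $r^j\geq k:=ne^{-a}=\tau/e^2$. For each
other expert $j$, add mass $(n/r^j)^{1/a}$ to one query containing it. The added
mass is at most $\int_0^k(n/r)^{1/a}dr\leq2ek$. The total mass is therefore below
$4\tau$, and we normalize. Figure~\ref{figR} shows the resulting algorithm rFPL.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
For $t=1,\ldots,T$\\
\hspace*{1.5em}rank the experts by $Y_{<t}$ and form $\zeta_t$ as in
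(\ref{eqZeta})\\
\hspace*{1.5em}With probability $\gamma$:\\
\hspace*{3em}query $S\sim(1-\alpha)\xi+\alpha\zeta_t$\\
\hspace*{1.5em}Otherwise:\\
\hspace*{3em}draw independent $q_t^j>0$ with $\P(q_t^j\leq z)=\exp(-z^{-a})$\\
\hspace*{3em}play $I_t=\arg\min_j\{Y_{<t}^j-\sigma n^{-1/a}q_t^j\}$\\
\hspace*{1.5em}compute $Y_t$, using
$o_t^j=\gamma\big((1-\alpha)\xi(j)+\alpha\zeta_t(j)\big)$
\end{minipage}}
\caption{The algorithm rFPL, where $\sigma=\sqrt{TD/(\alpha\gamma)}$.
Theorem~\ref{thR} gives the values of $\gamma$, $\alpha$ and $\ell$.}
\label{figR}
\end{figure}

\begin{Theorem}\label{thR}
Suppose that $n\to\infty$, $\tau=n^{1-o(1)}$ and $T\geq n^3$. Let
$\gamma=(\Gamma/(4T))^{1/3}$, $\alpha=\sqrt{D/\Gamma}$ and
$\ell=\sqrt{\Gamma/\tau}$. Against any adaptive adversary, rFPL satisfies
$\E(R_T/B-2^{1/3})^+=o(1)$.
\end{Theorem}

\begin{proof}
We have $\gamma\to0$ and $\ell\to\infty$. Since $a=o(\log n)$ and
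$\Gamma\geq\tau\log\tau$, also $\alpha\to0$. Hence
$\sigma=2\sqrt\alpha\,\gamma T=o(B)$.

By (\ref{eqZeta}), $|Y_t^j|\leq1/o_t^j\leq b:=4\tau/(\alpha\gamma)$. The scale of
the perturbations is $s=\sigma n^{-1/a}\geq\sigma/\sqrt n$. So
Proposition~\ref{propFrechet} applies to $u=Y_t$ as soon as
\begin{equation}\label{eqStep}
\alpha\gamma T\geq1024\,Dn.
\end{equation}
This holds for large $n$, because $\alpha\geq(\log n)^{-1/2}$,
$\gamma T\geq(\Gamma/4)^{1/3}n^2$, $\Gamma\geq n^{1-o(1)}$ and $D\leq2n$.

The largest of the $n$ perturbations is distributed as $\sigma q_1^1$, whose mean
is at most $2\sigma$. Thus $-\Phi(0)\leq2\sigma$. Summing
Proposition~\ref{propFrechet} over $t$ gives, for all $i$,
\begin{equation}\label{eqLeaderR}
\sum_{t=1}^T\ip{p_t}{Y_t}\leq Y_{1:T}^i+X',\qquad
X'=2\sigma+\frac{6a}\sigma\sum_{t,j}p_t^j\,(n/r_t^j)^{1/a}(Y_t^j)^2.
\end{equation}
From $\E_t(Y_t^j)^2\leq1/o_t^j$ and (\ref{eqZeta}) we get
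$\E X'\leq2\sigma+24DT/(\alpha\gamma\sigma)=26\sigma$. By (\ref{eqMart}),
$\E M^2\leq2bT\leq4\sigma^2$.

It remains to bound the errors of the scores. Let
\[
A=\frac{\Gamma_\ell}{6(1-\alpha)\gamma^2}=\big(\tfrac23+o(1)\big)\gamma T,
\qquad\beta^j=\lambda^j/A\leq6\gamma o_t^j.
\]
Then $|\beta^jY_t^j|\leq4\gamma$. The inequality
$e^y\leq1+y+\frac12e^{|y|}y^2$ gives
\[
\E_te^{\beta^jY_t^j}\leq e^{\beta^jg(d_t^j)},\qquad\text{where }
g(d)=d+3\gamma e^{4\gamma}d^2.
\]
As before, (\ref{eqUnion}) shows that $Y_{1:T}^i\leq\sum_tg(d_t^i)+A+X$ for all
$i$, with $\E X\leq Ae^{-\ell}$. On $[-\frac13,\frac23]$ we have
$3d^2-d\leq\frac23$, so $(1-\gamma)g(d)-d\leq\frac23\gamma+O(\gamma^2)$. Together
with (\ref{eqCost}) and (\ref{eqLeaderR}), this yields
\[
R_T\leq\big(\tfrac23+\tfrac23+\tfrac23+o(1)\big)\gamma T+X+X'+|M|.
\]
The last three terms have expectation $o(B)$, and $2\gamma T=2^{1/3}B$.
\end{proof}

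\section{An adversary that hides good experts}\label{secLower}

In this section $\gamma=(\Gamma/T)^{1/3}$, so $B=\gamma T$ and
$\Gamma=\gamma^2B$. We assume $\gamma\leq\frac1{12}$. We write $\kl(x,y)$ for the
relative entropy between Bernoulli distributions with means $x$ and $y$.

Fix an integer $K\geq2$ and put $\eps=1/K$. Before the game, each expert
independently receives a \emph{type} $\Delta$, uniform on the $2K$ values
$\eps\gamma,2\eps\gamma,\ldots,2\gamma$. Independently, it is declared
\emph{lucky} with probability $\eps$. The master is told neither. For each expert
$j$ and each possible type $\Delta$, the adversary keeps a number
$\pi^j(\Delta)$, initially $\eps$. Define the likelihood ratios
\[
L_\Delta(1)=1-3\Delta,\qquad L_\Delta(0)=1+\tfrac32\Delta.
\]
In each round, an expert $j$ of type $\Delta$, with current value
$\pi=\pi^j(\Delta)$, is treated as follows. All draws use fresh independent
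randomness.
\begin{enumerate}
\item Its cost is Bernoulli. The mean is $\mu_t^j=\frac13-\Delta$ if $j$ is lucky,
and $\mu_t^j=\frac13+\Delta\frac\pi{1-\pi}$ if it is not.
\item Suppose the master observes this cost, with value $y$. If $j$ is lucky, it
stays lucky with probability $\min\{1,\eps/(\pi L_\Delta(y))\}$. Whether or not
$j$ is lucky, $\pi^j(\Delta')$ is replaced by
$\min\{\eps,\pi^j(\Delta')L_{\Delta'}(y)\}$ for every type $\Delta'$.
\end{enumerate}
Nothing changes for unobserved experts, and luck is never regained. The master's
\emph{view} consists of all its random bits and its observations so far. The
numbers $\pi^j(\Delta)$ are functions of the view.

\begin{Prop}\label{propView}
Given the past view, the costs revealed by a query are independent Bernoulli
variables with mean $\frac13$. At any time, given the view, the pairs (type, luck)
of the experts are independent, and expert $j$ is lucky and of type $\Delta$ with
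probability $\pi^j(\Delta)/(2K)$.
\end{Prop}

\begin{proof}
Condition on all types. We show by induction that, given the view, the experts are
lucky independently, each with the probability $\pi$ belonging to its type. This is
true initially. The master's action is determined by its view, and a play reveals
nothing and changes nothing. In a query, the pairs (luck, cost) of different
experts are independent, and a cost equals $1$ with probability
\[
\pi\big(\tfrac13-\Delta\big)
+(1-\pi)\big(\tfrac13+\Delta\tfrac\pi{1-\pi}\big)=\tfrac13.
\]
By Bayes' rule, observing $y$ changes the probability of luck to
$\pi L_\Delta(y)$. Step~2 then changes it to $\min\{\eps,\pi L_\Delta(y)\}$, which
completes the induction. The law of the observations does not depend on the types.
Hence, given the view, the types are still independent and uniform.
\end{proof}

Let $m$ be the number of queries made. Let $\Delta^*$ be the largest type of an
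expert that is lucky at the end, or $0$ if there is none. We have
\[
R_T=\tfrac23m+\sum_{t\text{ is a play}}\big(c_t^{I_t}-\tfrac13\big)
+\max_j\sum_{t=1}^T\big(\tfrac13-c_t^j\big).
\]
Replace the costs by their means $\mu_t^j$. By Azuma's inequality and a union
bound, the expected absolute error is $O(\sqrt{T\log n})$. This is $o(B)$, since
$\log n\leq\Gamma$ and $\sqrt{T\Gamma}=B\sqrt\gamma$.

After the replacement, the middle sum is at least $-2\gamma$ times the number of
plays of lucky experts. By Proposition~\ref{propView}, that number has expectation
at most $\eps T$. An expert that is lucky at the end was lucky throughout, and all
means are at most $\frac13+4\eps\gamma$. So the last term is at least
$T\Delta^*-4\eps B$. Altogether,
\begin{equation}\label{eqLow}
R_T\geq\tfrac23m+T\Delta^*-X,\qquad\text{where }X\geq0\text{ and }
\E X\leq(6\eps+o(1))B.
\end{equation}
We now show that a master which makes few queries leaves $\Delta^*$ large.

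\begin{Claim}\label{claimSurvive}
Let $\kappa=1$ for an arbitrary family, or $\kappa=2$ for the full information
game. For fixed $K$, with probability $1-o(1)$ every type $\Delta$ with
\begin{equation}\label{eqFew}
m\leq3B\quad\text{and}\quad\tfrac94\Delta^2m\leq\kappa^2(1-\eps)\Gamma
\end{equation}
satisfies $\Delta\leq\Delta^*$.
\end{Claim}

\begin{proof}
There are only $2K$ types, so we may fix $\Delta$. Let
$W^j=\log(\eps/\pi^j(\Delta))$. It starts at $0$, and an observation $y$ of expert
$j$ replaces it by $(W^j+Z)^+$, where $Z=-\log L_\Delta(y)$. So $W^j$ is the
largest sum of a final segment, possibly empty, of the increments $Z$ of expert
$j$. We have $|Z|=O(\Delta)$. By Proposition~\ref{propView}, the conditional mean
of $Z$ is
\[
\bar Z=\kl\big(\tfrac13,\tfrac13-\Delta\big)=\big(\tfrac94+o(1)\big)\Delta^2.
\]

\emph{Arbitrary families.} Let $\nu$ attain $\Gamma$, and put $H=H(\nu)$. Then
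$\max_S\nu(S)=H/\Gamma$, and therefore $H\geq\Gamma/\tau\to\infty$. If $N^j$ is
the number of observations of $j$, then $\sum_j\nu^jN^j\leq mH/\Gamma$.

Consider the martingale of centered increments $Z-\bar Z$ of expert $j$, stopped
once the master has made $\lfloor3B\rfloor$ queries. Let $M^j$ be its largest
absolute value. By Doob's inequality,
\[
\sum_j\nu^j\,\E(M^j)^2\leq O(\gamma^2)\cdot3BH/\Gamma=O(H).
\]
So $\sum_j\nu^jM^j\leq H^{2/3}$ with probability $1-o(1)$. Suppose that this event
and (\ref{eqFew}) hold. Both are determined by the final view. Then
$W^j\leq\bar ZN^j+2M^j$ at the end of the game, and so
\[
\sum_j\nu^jW^j\leq(1-\eps+o(1))H.
\]
Jensen's inequality gives, for large $n$,
\[
\sum_j\pi^j(\Delta)=\eps\sum_je^{-W^j}
\geq\eps\exp\Big(H-\sum_j\nu^jW^j\Big)\geq\eps e^{\eps H/2}.
\]
Given such a view, Proposition~\ref{propView} shows that the probability of having
no lucky expert of type $\Delta$ is at most
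$\exp(-\eps e^{\eps H/2}/(2K))=o(1)$.

\emph{Full information.} Here every query observes every expert. Luck changes only
at queries, and the master decides to query without seeing the current costs. We
can therefore realize the game by drawing in advance, independently for each
expert, its type and its sequence of observed costs and luck, indexed by the
number of the query. The costs in the other rounds are drawn separately. Let
\[
k=\Big\lfloor\min\Big\{3B,\ \frac{16(1-\eps)\log n}{9\Delta^2}\Big\}\Big\rfloor.
\]
Condition (\ref{eqFew}) says that $m\leq k$. It suffices to find an expert of type
$\Delta$ that is lucky after $k$ observations. By Proposition~\ref{propView}, each
expert has this property with probability $\frac\eps{2K}\E_Pe^{-W}$. Here $W$ is
computed from $k$ observations, which under $P$ are independent Bernoulli
variables with mean $\frac13$.

Let $P'$ be the law under which their mean is $\frac13-\frac\Delta2$ instead.
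Under $P'$, the increment $Z$ has variance $O(\Delta^2)$ and mean
\[
\kl\big(\tfrac13-\tfrac\Delta2,\tfrac13-\Delta\big)
-\kl\big(\tfrac13-\tfrac\Delta2,\tfrac13\big)=O(\Delta^3).
\]
As $k\Delta^2=O(\log n)$ and $\Delta\to0$, Kolmogorov's inequality shows that
$W/\log n\to0$ in $P'$-probability. Under $P'$, the variable $\log(dP'/dP)$ has
variance $O(\log n)$ and mean
$k(\frac9{16}+o(1))\Delta^2\leq(1-\eps+o(1))\log n$. Consequently,
\[
\E_Pe^{-W}=\E_{P'}\Big[e^{-W}\frac{dP}{dP'}\Big]\geq n^{-1+\eps-o(1)}.
\]
Among $n$ independent experts, at least one has the required property with
probability $1-o(1)$.
\end{proof}

Put $u=m/B$. If $u>3$, then $\frac23m>2B$. If $u\leq3$, then on the event of the
claim, rounding down to a type or to $0$ gives
\[
\Delta^*/\gamma\geq\min\Big\{2,\ \tfrac23\kappa\sqrt{(1-\eps)/u}\Big\}-\eps.
\]
The minimum of $\frac23(u+\kappa/\sqrt u)$ over $u>0$ is
$(2\kappa^2)^{1/3}\leq2$. In both cases, therefore,
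$\frac23m+T\Delta^*\geq((2\kappa^2)^{1/3}-3\eps)B$. Outside the event of the
claim, the left side is still nonnegative. Now (\ref{eqLow}) yields
\[
\E\big((2\kappa^2)^{1/3}-R_T/B\big)^+\leq9\eps+o(1).
\]
Letting $K$ grow sufficiently slowly, we arrive at the following result.

\begin{Theorem}\label{thLower}
For any sequence of games with $n\to\infty$ and $T/\Gamma\to\infty$, there are
adaptive adversaries against which every master satisfies
$\E(2^{1/3}-R_T/B)^+=o(1)$. In the full information game, $2^{1/3}$ can be
replaced by $2$.
\end{Theorem}

\subsection{Few experts or high confidence}

The remaining cases need only an oblivious adversary. The argument is a standard
change of measure, compare \cite{GL}.

\begin{Prop}\label{propObl}
There are universal constants $c,C>0$ such that
$V_T(\delta)\geq c(\tau T^2\log\frac1\delta)^{1/3}$ whenever $\delta\leq\frac14$
and $T\geq C\tau\log\frac1\delta$. Also $V_T\geq c(\tau T^2)^{1/3}$ whenever
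$T\geq C\tau$.
\end{Prop}

\begin{proof}
Define $\Delta$ by $300\Delta^3T=\tau\log\frac1\delta$. A large $C$ makes $\Delta$
small. Under $P_0$, let all costs be independent Bernoulli variables with mean
$\frac12$. Under $P_j^\pm$, change the mean of expert $j$ to $\frac12\pm\Delta$.
Let $\bar R\geq0$ be the regret computed with means in place of costs. Each query
adds at least $\frac12$ to $\bar R$.

Truncate the given master: when it is about to exceed $\Delta T$ queries, let it
play expert $1$ for the rest of the game. If the truncated master has
$\bar R\geq\Delta T/2$, then so does the original one. Averaging over a
distribution that attains $\tau$, we find an expert $j$ which the truncated master
observes at most $\Delta T/\tau$ times in $P_0$-expectation. By the chain rule,
the relative entropy of its view under $P_0$ with respect to $P_j^\pm$ is at most
\[
\frac{\Delta T}\tau\,\kl\big(\tfrac12,\tfrac12\pm\Delta\big)
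\leq\frac{3\Delta^3T}\tau=\frac1{100}\log\frac1\delta.
\]
Playing $j$ more than $T/2$ times implies $\bar R\geq\Delta T/2$ under $P_j^+$.
The complementary event implies the same under $P_j^-$. One of these two events,
say $E$, has $P_0(E)\geq\frac12$. Let $P$ be the corresponding law. If
$P(E)\leq\frac32\delta$, then the relative entropy would be at least
\[
\kl\big(\tfrac12,\tfrac32\delta\big)
=\frac12\log\frac1{6\delta(1-\frac32\delta)}>\frac1{100}\log\frac1\delta.
\]
(The function $6\delta^{0.98}(1-\frac32\delta)$ increases on $(0,\frac14]$ and is
below $1$ at $\frac14$.) Hence $P(\bar R\geq\Delta T/2)>\frac32\delta$ for the
original master.

Compare this master with an expert of least mean. Azuma's inequality gives
$P(R_T<\bar R-\Delta T/4)\leq e^{-\Delta^2T/32}$. This is at most $\delta/2$ for
small $\Delta$, since $\Delta^2T\geq\log(1/\delta)/(300\Delta)$. So
$V_T(\delta)\geq\Delta T/4$. For $\delta=\frac14$ we also get
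$\E R_T\geq\E\bar R\geq\frac3{16}\Delta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Parts (b)--(d) follow from Theorems \ref{thG}, \ref{thR} and \ref{thLower}. The
statements for fixed $\delta$ follow from the same theorems by Markov's
inequality.

The upper bounds in (a) follow from Theorem~\ref{thG} with $\ell=1$, using
$\tau\leq3\Gamma$, and from Proposition~\ref{propHP}. For the lower bounds, note
that Theorem~\ref{thLower} holds along every sequence of games. So there are
universal $n_0$ and $C$ such that $V_T\geq B$ and $V_T(\frac14)\geq B$ whenever
$n\geq n_0$ and $T\geq C\Gamma$. For $n<n_0$ we have $\Gamma\leq\tau\log n_0$.
Proposition~\ref{propObl} covers this case, and it supplies the term
$\tau\log\frac1\delta$ for all $n$.
\end{proof}

\section{Discussion}

Our results can be summarized in one sentence.
\begin{quote}\itshape
When observations have maximal cost and the adversary is adaptive, the difficulty
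of competing with the best expert is the largest ratio between the entropy of a
distribution on the experts and the greatest mass that one query can inspect.
\end{quote}
For the game of Poland's main theorem, this replaces $4(T^2n^2\log n)^{1/3}$ by
the asymptotically exact value $(2T^2n\log n)^{1/3}$, for a stronger notion of
regret. Our algorithms use the horizon $T$, whereas his does not.

The results also mark the limit of the transfer from oblivious to adaptive
adversaries proposed in \cite{Pol}. Run rFPL with $\alpha=1$ and
$\gamma=(D/T)^{1/3}$, for $T$ large enough that (\ref{eqStep}) holds. Taking
expectations in (\ref{eqLeaderR}) bounds its pseudo-regret by
$\gamma T+26\sigma=27(DT^2)^{1/3}$. Against a fixed cost sequence, this is a bound
on $\E R_T$. For the bandit we have $D=2n$, while $\Gamma=n\log n$. So the bound
carries over to adaptive adversaries for each fixed expert, but for large $n$ no
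algorithm can achieve it for the best expert in hindsight.

Two questions remain open. For families between the two extremes, we have located
the leading constant only in the interval $[2^{1/3},2]$, and we do not know which
property of $\cS$ determines it. Also, in a general weakly observable graph,
playing an expert may itself reveal the costs of other experts. Is there an
entropy formula for the regret in that case?

\end{document}
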